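# Player-optimal Stable Matching in Subquadratically Many Rounds without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized matching market, each of $N$ players proposes to one of $K\ge N$ arms per round and may learn only whether it was accepted. With this feedback, the Gale–Shapley algorithm reaches the player-optimal stable matching in $\Theta(N^2)$ rounds in the worst case, and the bandit algorithms built on it inherit this cost. We show that the quadratic cost is avoidable. For an absolute constant $c>0$, our randomized algorithm finds the exact player-optimal stable matching in $O(K^{2-c})$ rounds, for arbitrary preferences on both sides, with no platform and no observation of other players. Its main ingredient is a nearly work-efficient parallel algorithm. For every $\varepsilon\in(0,1]$, a market with $M$ acceptable pairs can be solved deterministically with $O(M^{1+\varepsilon})$ work and $M^{1-\Omega(\varepsilon)}$ depth.

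## 1 Introduction

Bandit learning in matching markets studies players who discover their preferences while competing for arms [Liu et al., 2020]. The best stable outcome for these players is the player-optimal stable matching $m^*$. Kong and Li [2023] show that it can be learnt at polynomial cost. Their explore-then-Gale-Shapley (ETGS) algorithm estimates the preferences and then runs the Gale–Shapley (GS) algorithm in the market. Their proof bounds the expected number of rounds in which the matching differs from $m^*$ by $O(K\log T/\Delta^2+N^2)$, where $T$ is the horizon and $\Delta$ is a preference gap. ETGS lets every player observe the whole matching, and they ask what is possible without these observations.

Later work has concentrated on the first term. The second term remains even when players know their preferences. It is the time a market needs to settle by proposals and rejections, and the bound goes back to Gale and Shapley [1962]. We ask whether players who see only their own acceptances can settle faster.

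There are two obstacles. First, a hard instance consists of one long rejection chain, so beating GS requires a parallel algorithm, and the known sublinear-depth algorithm does too much work for $N$ players. Second, a player can be noticed only by players whom it outranks at some arm. The priorities therefore decide who can signal whom, and they may leave very few players able to compute together.

### 1.1 Our Contributions

**Theorem 1** (informal). *There is a constant $c>0$ such that, in every market, players who observe only their own acceptances find $m^*$ with high probability in $O(K^{2-c})$ rounds.*

**Theorem 2** (informal). *There is a constant $C$ such that, for every $\varepsilon\in(0,1]$, the player-optimal stable matching of a market with $M$ acceptable pairs can be computed deterministically with $O(M^{1+\varepsilon})$ work and $\tilde O(M^{1-\varepsilon/C})$ depth.*

To our knowledge, Theorem 1 is the first $o(N^2)$ bound in this model for $K=O(N)$, and Theorem 2 is the first to combine sublinear depth with work arbitrarily close to linear. Theorem 2 gives a polynomial speedup on only $N^{\varepsilon}$ processors, which is what Theorem 1 needs. Corollary 1 applies Theorem 1 to bandit learning.

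**Table 1.** Worst-case cost of finding an exact stable matching with known preferences.

| | Bound | Setting |
|---|---|---|
| GS, phase 3 of ETGS | $\Theta(N^2)$ rounds | own acceptance only |
| Chen et al. [2026] | $\Theta(K^2)$ rounds per computation | own acceptance only, no common clock |
| **Ours** | $O(K^{2-c})$ rounds | own acceptance only |
| GS | $O(M)$ work and depth | shared memory |
| Feder et al. [2000] | $\tilde O(\sqrt M)$ depth, one global linear system per iteration | shared memory |
| **Ours** | $O(M^{1+\varepsilon})$ work, $\tilde O(M^{1-\varepsilon/C})$ depth | shared memory |

The constant $c$ is very small and we have not optimized it. As in ETGS, players share a clock, may abstain, and follow the protocol. They have no channel outside the market, but they do use rejections as signals.

## 2 Related Work

Liu et al. [2020] bound player-optimal stable regret with a platform and a known gap. Decentralized guarantees are due to Basu et al. [2021], Zhang et al. [2022] and Kong and Li [2023]. Chen et al. [2026] handle arrivals and departures with accept/reject feedback. All of these decentralized algorithms run GS in the market. Signalling through collisions comes from multi-player bandits [Boursier and Perchet, 2019] and is also used by Zhang et al. [2022].

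Almost stable matchings can be found quickly by message passing [Ostrovsky and Rosenbaum, 2015; Chang and Chatterjee, 2026]. For exact stability, the two sides must exchange $\Omega(N^2)$ bits [Gonczarowski et al., 2019], which implies only $\Omega(N/\log N)$ rounds in our model when $K=N$.

The closest work to Theorem 2 is Feder et al. [2000], who apply an interior point method to the network formulation of Mayr and Subramanian [1992] and Subramanian [1994]. Even with linear-time solves, their iteration bound gives work of order $M^{3/2}$, or $N^2$ per player. We use the same networks and the same idea of following a smooth path. Our smoothing function is that of Chen and Harker [1993]. Truncated random walks come from Spielman and Teng [2013], and Gao et al. [2021] maintain walks to speed up interior point iterations for maximum flow. The new step is a path along which each Newton iteration touches only a small part of the network.

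## 3 Preliminaries

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, where $N\le K$ are known. All preferences are strict. Let $r_j(i)$ be the rank of $p_i$ at $a_j$, with rank 1 the best. Players do not know these ranks. In each round, each player proposes to one arm or abstains, and each arm accepts its best proposer. A player observes only whether it was accepted. Players have private coins, and local computation is free. Except in Corollary 1, each player knows its own preferences. The notation $\tilde O$ hides polylogarithmic factors.

**Offline Gale–Shapley algorithm.** Each player *points* to an arm, starting with its favourite. In a *legal move*, a player advances to its next arm because a better-ranked player points to its current one. The best rank pointing to an arm never gets worse. Every maximal sequence of legal moves ends at $m^*$ [Gale and Shapley, 1962; McVitie and Wilson, 1971], and it has at most $N^2$ moves [Kong and Li, 2023, Lemma 3]. In a *GS round*, players propose to the arms they point to, and the rejected ones advance.

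**Signals.** If $p_i$ outranks $p_{i'}$ at $a_j$ and nobody else uses $a_j$, then $p_i$ can send a bit to $p_{i'}$. The receiver proposes to $a_j$, and the sender proposes or abstains. A *hop* sends a *word* of $O(\log K)$ bits in this way. Hops with disjoint players and arms can run simultaneously.

**Parallel computation.** Work and depth refer to a PRAM with words of logarithmic length.

## 4 Algorithm

Let $C\ge 8$ be the integer in Theorem 4 below, and set
$$k=\lceil K^{1/(40(C+1))}\rceil,\quad D=\lceil k^{1/3}\rceil,\quad \nu=k^{C+1},\quad w=1000\nu,\quad h=w^2,\quad \tau=\lceil K^{7/4}\rceil .$$
We assume that $K$ exceeds a large constant, since otherwise GS suffices. In particular, $Dh^2\le K^{1/8}$. Every stage is padded to its worst-case length, so all players know the timetable.

> **Algorithm 1: layered Gale–Shapley**
>
> 1. Obtain an index, and learn one's own rank at every arm.
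> 2. Run $\lceil K^2/w\rceil$ GS rounds, and discard the arms that are already lost.
> 3. Form layers and districts. In each district, build a machine and load the members' lists.
> 4. Repeat for a fixed number of periods:
>    - (a) players outside the districts run $\tau$ GS rounds;
>    - (b) each machine in turn computes for $\lceil\tau/D\rceil$ rounds;
>    - (c) synchronize.
>
> Finally, each district's leader tells its members their arms.

**Phase 1.** As in ETGS, all players not yet accepted propose to $a_1$, and the one accepted in round $i$ takes index $i$. From now on $p_i$ denotes this player. Thus a player can send to any later player on $a_1$.

Lemma 1 then lets each player learn its ranks. It also provides a *sweep*, in which, for every arm, a word passes down that arm's ranking and each player may read and change it.

**Phase 2.** The *holder* of an arm is the player it accepts in the last round of this phase. The number of rejections per round never increases, and their total is at most $K^2$. Hence all but at most $w$ players are holders.

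A sweep tells each player its *live list*: the arms whose holder, if any, does not outrank it, in order of preference. Skipping the other arms is a sequence of legal moves. We say that $p_i$ *visits* the arms of its live list up to and including $m_i^*$.

**Phase 3.** We divide the indices into intervals called *layers*. Suppose the layers so far cover $1,\dots,q$.

- If some player with index above $q$ outranks one of $p_1,\dots,p_q$ at some arm, the next layer ends at the largest such index.
- Otherwise there is a *break*. We insert five empty layers and then the layer $\{q+1\}$.

The construction starts with a break at $q=0$, and the sequence is padded with empty layers at both ends. Writing $L_s$ for layer $s$, we have
$$\text{every player of }L_s\text{ outranks every player of }L_{s'}\text{ at all arms whenever }s'\ge s+2. \tag{1}$$

The last player of a layer is its *hub*. Unless a break intervenes, a hub can reach the previous hub in at most two hops: first to the earlier player whom it outranks, and then on $a_1$. We call this route its *link*.

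Layer $s$ is *thin* if $|L_{s-2}|+\dots+|L_{s+2}|\le h$. A *district* is a maximal run $L_a,\dots,L_b$ of non-thin layers that contains more than $K/D$ players. Its *leader* is its last member, its *fringe* is $L_{a-1}\cup L_{b+1}$, and its *interior* is $L_{a+1}\cup\dots\cup L_{b-1}$. No district spans a break. There are at most $D$ districts, and they act in separate time slots. Players in no district are *ordinary*.

Each district builds a *machine*, which is either the leader alone or a parallel computer formed by $\nu$ members (Lemma 5). The machine makes the GS moves of all members on their behalf. For each entry $(p_i,a_j)$ of a member's list, it also has a dummy player whose only arm is $a_j$ and who ranks just above $p_i$ there. Dummies are initially absent. When told that an outsider of rank $\rho$ has pointed to $a_j$, the machine releases the dummy of the best entry at $a_j$ whose rank is worse than $\rho$, unless that dummy is already present.

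**Phase 4.** A synchronization has four steps.

1. Each machine that has finished its pending work tells its leader the members' current arms and ranks.
2. A sweep carries, for each arm, the best rank seen so far to point to it. Ordinary players enter their own pointers, and leaders enter those last reported by their machines. An ordinary player permanently skips any arm at which it hears a rank better than its own.
3. Each fringe player reports its arm and rank to the leader. It advances if the leader replies that a member outranks it there.
4. For each arm, the leader gives the machine the best outside rank it has heard, provided that this rank beats some entry of the loaded lists.

Every move made in this phase is legal.

## 5 Theoretical Analysis

**Theorem 3** (formal version of Theorem 1). *Let $c=1/(121(C+1))$. In every market with $N\le K$, Algorithm 1 stops after $O(K^{2-c})$ rounds, and with probability at least $1-1/K$ every player $p_i$ then knows $m_i^*$.*

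**Theorem 4** (formal version of Theorem 2). *There are constants $C$ and $k_0$ with the following property. Consider a market with possibly incomplete lists and at most $M$ acceptable pairs, and let $k\ge\max\{k_0,\log M\}$ be an integer.*

*(a) If $R\ge1$ players are released one at a time, a deterministic algorithm maintains the outcome of GS on the released players with total work $O(Mk^C)$ and total depth $\tilde O(M/k+Rk^6)$. Between releases, any player's arm can be read in $\tilde O(1)$ time.*

*(b) The player-optimal stable matching can be computed with work $O(Mk^C)$ and depth $\tilde O(M/k+k^7)$.*

Theorem 2 is part (b) with $k=\lceil M^{\varepsilon/C}\rceil$.

For bandit learning, suppose that $p_i$ receives an independent 1-subgaussian reward with unknown mean $\mu_{i,j}\in[0,1]$ whenever $a_j$ accepts it.

**Corollary 1.** *Suppose the players know $T\ge K$ and a number $\Delta_*>0$ such that $|\mu_{i,j}-\mu_{i,m_i^*}|\ge\Delta_*$ for all $i$ and all $j\ne m_i^*$. Using only their own acceptances and rewards, they can ensure that the expected number of rounds in which the matching differs from $m^*$ is*
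$$O\big(K\log T/\Delta_*^2+K^{2-c}\log T\big).$$
*The same bound holds for every player's player-optimal stable regret.*

For $K=O(N)$, constant $\Delta_*$ and polynomial $T$, this is $o(N^2)$. Every preference profile can be realized with $\Delta_*=1/3$, including those on which GS takes $\Theta(N^2)$ rounds. Unlike ETGS, the corollary needs a known lower bound on the gap.

### 5.1 Proof of Theorem 3

*Proof of Theorem 3.* Only Lemma 1 uses randomness, and we condition on its success. By Lemmas 1, 2 and 5, the first three phases and the final announcement take
$$\tilde O(K^{5/3}+K^2/w+DK^2/k)$$
rounds. By Lemma 6, each period takes $O(\tau)$ rounds. We count three kinds of period.

First, there are periods in which every GS round has a rejection. By Lemma 3, an ordinary player visits at most $K/D+2h+w$ arms. So there are $O(K^2/(D\tau))$ such periods.

Second, there are periods in which some machine works throughout its slot. Each machine needs $\tilde O(K^2/k)$ rounds in total by Lemma 5. So there are $\tilde O(D^2K^2/(k\tau))$ such periods.

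Call the remaining periods *quiet*. By Lemma 6, only $O(Dh^2)$ quiet periods reach their synchronization with two players pointing to the same arm.

We run one more period than the sum of these three bounds. At some point all pointers are then distinct. Since all moves were legal, the pointers form $m^*$ and never move again. The total number of rounds is
$$\tilde O\big(K^2/D+D^2K^2/k+Dh^2\tau\big)=\tilde O\big(K^2/k^{1/3}+K^{15/8}\big)=O(K^{2-c}).\qquad\blacksquare$$

We now prove the lemmas, beginning with the two communication tools.

**Lemma 1.** *With probability at least $1-1/K$, all players learn all their ranks in $\tilde O(K^{5/3})$ rounds, and each of up to $K$ later sweeps succeeds in $\tilde O(K^{5/3})$ rounds.*

*Proof.* Player $p_1$ draws $\Theta(K^{2/3}\log K)$ shifts in $\mathbb Z_N$ and $g=\lceil K^{1/3}\rceil$ offsets in $\{1,\dots,K\}$, uniformly and independently. It sends them to every player on $a_1$.

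For each nonzero shift $d$, the pairs $\{i,i+d\}$ split into three matchings. In $K$ rounds, the pairs of one matching rotate through the arms, and both players of a pair propose to the same arm. Thus $p_i$ learns whether $p_{i+d}$ outranks it at $a_j$. For uniform $d$, this has probability $(r_j(i)-1)/N$. By Hoeffding's inequality, with high probability every rank is estimated to within $K^{2/3}$.

Next, consider a *step* in which each player wants to propose to $O(\log K)$ arms at once. We simulate it by $O(\log^3K)$ rounds. In each round, each player picks one of its arms at random, and it counts itself accepted wherever it is never rejected. With probability at least $1-K^{-10}$, every two players who want the same arm meet there, so the simulation is correct.

Process the arms in batches of $g$, using $2K$ steps per batch and giving each arm of a batch its own offset. Suppose $a_j$ has offset $\zeta$. In step $\zeta+r$, a player proposes to $a_j$ if its estimated rank is within $K^{2/3}+1$ of $r$ and $a_j$ has not yet accepted it. By induction on $r$, the accepted player has rank exactly $r$. In a sweep, step $\zeta+r$ is instead repeated once per bit to send a word from rank $r$ to rank $r+1$.

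For a fixed player and step, the number of arms meeting the condition on the estimate is a sum of independent indicators with mean $O(gK^{2/3}/K)=O(1)$. By the Chernoff bound it is $O(\log K)$, simultaneously for all players and steps. A union bound finishes the proof. ∎

**Lemma 2.** *Layers and districts can be formed in $\tilde O(K^{5/3})$ rounds. At a prearranged time, a leader can then exchange a word with any member or fringe player in $O(K/h)$ hops.*

*Proof.* A sweep tells each player the largest index that outranks it somewhere, and an arm where this happens. Pass $O(1)$ words from $p_1$ through to $p_N$ on $a_1$. They hold the end of the current layer and the running maximum of these indices, together with the player and arm attaining it. This determines the layers and tells each hub its link. Each player in turn then listens on the arm it named, and a hub signals it if it lies on that hub's link.

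Thinness depends on five consecutive layer sizes, and the size of a run is a running sum. Neither needs information from across a break. So a constant number of passes, up the links and down $a_1$, tells every player the serial number and extent of each district within two layers of it. Each pass takes $O(N)$ hops.

Each player counts towards five of the sums that define thinness. Hence a district has at most $5K/h$ layers. The leader sends a word up the links until it reaches a hub before the upper fringe, or the first player after a break. That player forwards it on $a_1$. In the other direction, members and the upper fringe reach the leader on $a_1$, and the lower fringe reaches it through its own hub. ∎

For messages of varying length, the leader first tells each member which time slots to use. The next lemma limits how many arms different layers can contest.

**Lemma 3.** *Let $s'\le s+1$. At most $w+|L_{s'-1}|+\dots+|L_{s+1}|$ arms are both visited by a player in layers $\le s$ and live for a player in layers $\ge s'$. In particular, a player of $L_s$ visits at most $w+|L_{s-1}|+|L_s|+|L_{s+1}|$ arms.*

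*Proof.* All but at most $w$ players in layers $\le s'-2$ are holders. By (1), their arms are not live for layers $\ge s'$, so these arms differ from the ones being counted. Arms of both kinds are visited by players in layers $\le s$. By (1), $m^*$ matches them to distinct players in layers $\le s+1$. Subtracting gives the first claim, and $s'=s$ gives the second. ∎

Inside a district, later members either have many disjoint ways to signal earlier ones or need only short lists.

**Lemma 4.** *Let the leader assign positions $\pi(i)\in\{1,\dots,n\}$ to the $n$ members of a district in any order. After exchanging $O(w)$ words with each member, it can find $x_0\ge0$ with the following properties. Call a member* high *if $\pi(i)\le x_0$ and* low *otherwise.*

*(a) It knows numbers $\beta_i$ with sum $O(Kw)$ such that each low member $p_i$ visits at most $\beta_i$ arms.*

*(b) If $x_0>0$, it knows $w/2$ disjoint triples, each consisting of a low member, a high member, and an arm at which the former outranks the latter.*

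*Proof.* A sweep carrying a counter gives each member its rank $\tilde r_j(i)$ among the members. One sweep serves all districts. Say that a pair $(i,j)$ *crosses* a cut $x\ge1$ if
$$\pi(i)>x\ \text{ and }\ \tilde r_j(i)\le x-w,\qquad\text{or}\qquad \pi(i)\le x\ \text{ and }\ \tilde r_j(i)>x+w.$$
Let $x_0$ be the largest cut crossed by $w$ pairs that form a matching, or $0$ if there is no such cut.

Each member reports the $w$ arms where $\tilde r_j(i)$ is smallest and the $w$ arms where it is largest, with these ranks. A member with an unreported crossing pair has $w$ reported ones. Hence the reports determine $x_0$ and, if $x_0>0$, a matching that crosses it.

For (b), take $w/2$ pairs of this matching and collect all ranks at their arms. If $(i,j)$ crosses $x_0$ and $p_i$ is low, it outranks at least $w$ high members at $a_j$. If $p_i$ is high, at least $w$ low members outrank it there. So disjoint triples can be chosen greedily.

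For (a), let $\ell_i$ and $u_i$ be the $w$-th smallest and $w$-th largest values of $\tilde r_j(i)$. Any $w$ members with $w$ crossing pairs each give a matching of size $w$. Therefore:

$(*)$ At each cut $x>x_0$, fewer than $w$ members have $w$ crossing pairs each.

There are at most $2h$ members outside the interior, and Lemma 3 allows $\beta_i=h+w$ for them.

Consider a low member with $\ell_i\le x_0+w+1$. Either its position is at most $x_0+2w+1$, or it has $w$ pairs crossing that cut. So there are $O(w)$ such members, and we give them $\beta_i=K$.

Let $p_i$ be any other low member. Put $x=\ell_i-w-1$ and $y=u_i+w$, which both exceed $x_0$. Let $U$ be the number of players before the district. Since $p_i$ is interior, these players outrank it everywhere, and it outranks all players after the district.

The holders form a matching, so fewer than $w$ of their pairs cross $x$. Hence at least $U+x-2w$ arms are held by a player before the district or by a member with $\tilde r<\ell_i$. At least $U+x-4w$ of these arms were not reported by $p_i$. Their holders outrank $p_i$, so they are not live for it.

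Now consider these arms together with the unreported arms that $p_i$ visits. In $m^*$, each is matched to a player ranked at least as well as $p_i$. That player is before the district or is a member with $\tilde r\le u_i$. Fewer than $w$ pairs of $m^*$ cross $y$, so there are at most $U+y+w$ such players. Adding back the $2w$ reported arms, $p_i$ visits at most
$$y-x+7w\le u_i-\ell_i+10w=:\beta_i$$
arms.

Finally, $p_i$ has $w$ pairs crossing each cut in $[\ell_i+w,u_i-w)$. By $(*)$, the sum of $u_i-\ell_i-2w$ over these members is at most $nw$. Altogether, $\sum_i\beta_i=O(Kw+h^2)=O(Kw)$. ∎

**Lemma 5.** *Each district can build and load its machine in $\tilde O(K^2/k)$ rounds. The machine then needs $\tilde O(K^2/k)$ rounds in total to process the members and any $O(K)$ dummies.*

*Proof.* The leader collects the members' ranks at the first $2w+1$ arms. Write $i\to i'$ if $p_i$ outranks $p_{i'}$ at a majority of these arms. This defines a tournament. Order the members by increasing in-degree and apply Lemma 4.

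Each low member sends the leader the first $\beta_i$ entries of its live list, with its ranks. Later entries are never reached. These exchanges total $O(Kw)$ words and cost $\tilde O(K^2/w)$ rounds by Lemma 2. If $x_0=0$, the leader now has all the lists and acts as the machine. So assume $x_0>0$.

Put $v=20\nu$. For $i$ before $i'$ in the order, call them *twins* if fewer than $v$ members $z$ satisfy $i\to z\to i'$. The difference of their in-degrees is
$$|\{z:i\to z\to i'\}|-|\{z:i'\to z\to i\}|\pm1\ \ge 0 .$$
So twins have at most $v$ two-step paths in each direction.

Fix a member $i$. The twins that $i$ beats induce a tournament with in-degrees at most $v$. The twins that beat $i$ induce one with out-degrees at most $v$. Each set has size at most $2v+1$, so $i$ has at most $4v+2$ twins.

Reserve $\nu$ of the $500\nu$ triples and make their low members the processors. A high member $i$ reaches a processor $i'$ along a route
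$$i,\ z,\ x,\ y,\ z',\ i'.$$
Here $x$ and $y$ are the low and high members of a triple, $x$ is not a twin of $i$, and $y$ is not a twin of $i'$. The relays satisfy $i\to z\to x$ and $y\to z'\to i'$. A processor sends by first passing its word to the high member of its reserved triple.

Any $\nu$ routes with distinct endpoints can be chosen greedily with disjoint players and arms. At most $16\nu$ players and arms are reserved or in use at a time, and twins exclude at most $160\nu+4$ triples. Each relay has at least $20\nu$ candidates, and each tournament arc has more than $w$ arms.

The high members upload their live lists $\nu$ at a time, in $\tilde O(K^2/\nu)$ rounds. The leader forwards the low members' lists to one processor. It receives back, for each arm, the worst rank on any loaded list.

The edges of a bounded-degree network on the processors split into $O(1)$ matchings, so one network step takes $\tilde O(1)$ rounds. Announcing all the routes takes $O(K)$ words. By Lemma 12, the processors simulate a PRAM with polylogarithmic slowdown. By Theorem 4(a) with $M=O(K^2)$ and $R=O(K)$, their total time is
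$$\tilde O(K^2k^C/\nu+K^2/k+Kk^6)=\tilde O(K^2/k).\qquad\blacksquare$$

**Lemma 6.** *A synchronization takes at most $\tau$ rounds and releases $O(h)$ dummies per machine. Only $O(Dh^2)$ quiet periods reach their synchronization with two players pointing to the same arm.*

There are $O(K^{1/4})$ periods, so the number of dummies is within the limit of Lemma 5.

*Proof.* For a district $L_a,\dots,L_b$, call $a-1$ and $b$ its *boundaries*. For a boundary $s$, let $Z_s$ be the set of arms visited by layers $\le s$ and live for layers $\ge s+1$. By thinness and Lemma 3,
$$|L_s|+|L_{s+1}|\le h,\qquad |Z_s|\le 2h .$$

Step 1 sends $O(K)$ words directly on $a_1$, and step 2 is one sweep. Step 3 exchanges $O(h)$ words. So does step 4, since each arm it names lies in $Z_{a-1}$ or was reported by a fringe player. The total is $\tilde O(K^{5/3}+DK)\le\tau$ rounds.

In a quiet period, pointers are distinct within each district and among the ordinary players. Suppose that $p_i$ is the best player pointing to $a_j$ and that $p_{i'}$ points there too. Then some boundary $s$ separates them, and $a_j\in Z_s$.

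The synchronization causes $p_{i'}$ to leave $a_j$ before the next quiet synchronization. If one of the two players is in the fringe of the other's district, steps 3 and 4 do this. Otherwise $p_i$, or its leader, is at least two layers above $p_{i'}$, or its leader, and the sweep carries the information.

By (1), $p_{i'}$ is not in layers $\le s-1$. The case $p_{i'}\in L_s\cup L_{s+1}$ occurs at most $h|Z_s|$ times.

In the remaining case, $p_{i'}$ is in layers $\ge s+2$, while $p_i$ and any leader of $p_i$ are in layers $\le s$. The sweep then reaches all ordinary players and leaders in layers $\ge s+2$. No player in these layers points to $a_j$ at a later quiet synchronization. So this case occurs at most $|Z_s|$ times. Summing over at most $2D$ boundaries proves the claim. ∎

### 5.2 Proof of Theorem 4

Apart from $k$ and $M$, notation in this subsection is independent of Section 5.1. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. Since $k\ge\log M$, logarithmic factors in the work are absorbed by $\mathrm{poly}(k)$.

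**Networks.** A *gate* has two input wires, a first output and a second output. Each wire leaves at most one gate and enters at most one gate. A *source* leaves no gate, and a *sink* enters none. Tokens start at distinct sources. The first arrival at a gate takes the first output, and the second arrival takes the second output. No wire is traversed twice.

Given a market, create one gate for each acceptable pair. A player's *line* passes through its gates in order of preference and leaves each by the second output. An arm's line passes through its gates from best rank to worst and leaves each by the first output. Releasing a player puts a token on the source of its line.

This simulates GS. The invariant is that, between proposals, an arm's line has been traversed exactly from the gate of its current partner onwards. A worse proposer therefore finds its gate already visited and continues along its own line. A better proposer turns the token onto the arm's line. The token passes unvisited gates until it reaches the old partner's gate, where it turns onto that player's line. If the arm had no partner, the token reaches a sink.

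The traversed part of a player's line is a prefix, so its current arm can be found by binary search. After changing $M$ by a constant factor, we may assume that there are at most $M$ wires.

Let $e_0,e_1,\dots$ be the walk of the current token. To *remove* $e_0,\dots,e_{r-1}$, delete these wires and the gates they enter. At each gate entered only once, fuse the unused input with the second output, and discard any closed loops. The token is now on a source of a smaller network with no visited gates, and all future walks are unchanged. We record fusions by union by size. Whether an original wire has been traversed can then be tested in $O(\log M)$ time.

**Smoothing.** Put
$$\sigma=k^3,\quad P=k^6,\quad L=k^7,\quad \lambda=1/P,\quad \kappa=1-\lambda,\quad \Lambda=\lceil\log(MP)\rceil,\quad \theta=4\sigma\Lambda .$$
Let $t$ assign a real value to each wire. At a gate $g$ with input values $x,x'$, define
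$$d_g(t)=x-x',\qquad \phi_g=\sqrt{d_g(t)^2+4},\qquad y_\pm=\tfrac12(x+x'\pm\phi_g).$$
Let $F(t)$ equal $\kappa y_+$ on the first output, $\kappa y_-$ on the second output, and $0$ on sources. Its Jacobian $J(t)$ has one block per gate,
$$\kappa\begin{pmatrix}\alpha&1-\alpha\\1-\alpha&\alpha\end{pmatrix},\qquad \alpha=\tfrac12\big(1+d_g(t)/\phi_g\big).$$
Thus $F$ is monotone and is a $\kappa$-contraction in both $\ell_1$ and $\ell_\infty$.

We maintain a *background* vector $b$ such that $\xi=b-F(b)$ vanishes on sources and $\|\xi\|_\infty\le1/\sigma$. For $0\le s\le 2^k$, let $t(s)$ be the unique solution of
$$t=F(t)+\xi+s\mathbf 1_{e_0}. \tag{2}$$
Then $t(0)=b$. Let $\chi(s)$ equal $s\kappa^r$ on $e_r$ and $0$ off the walk. Let $X=\{e_r:r<L\}$.

The idea is that $t(s)$ stays close to $\chi(s)$, so raising $s$ to $2^k$ reveals about $k^7$ wires of the walk. We follow this path in about $k^6$ Newton steps, storing only the difference from $b$.

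Define
$$z_g(t)=\operatorname{arsinh}\frac{d_g(t)}2,\qquad \operatorname{dist}(t,t')=\|z(t)-z(t')\|,\qquad \|u\|_t^2=\sum_g\frac{d_g(u)^2}{\phi_g^2},$$
where $\phi_g=2\cosh z_g(t)$ is evaluated at $t$. The derivative of $z$ at $t$ in direction $u$ has norm $\|u\|_t\le\|u\|$.

Put $Q=23PL$ and $\eta=1/(10^5Q)$. Call $t$ *good for $s$* if

- $\operatorname{dist}(t,t(s))\le1/60$;
- $\|t-t(s)\|_\infty\le2P$; and
- $t$ differs from $b$ on at most $L+Q/\eta$ wires.

*Proof of Theorem 4.* We advance each token in epochs. In one epoch, start from $s=0$, for which $b$ is good. Repeatedly multiply $s+1$ by $1+1/(1800k^5\Lambda)$, stopping at $s=2^k$. This takes $O(k^6\Lambda)$ steps. By Lemma 9, consecutive points $t(s)$ are within distance $1/60$. By Lemma 11, we maintain a good vector with $\mathrm{poly}(k)$ work and $\tilde O(1)$ depth per step.

By Lemma 7(a), the last vector is within $4P$ of $\chi(2^k)$ in every coordinate. For $r\le L/2$ and $k\ge k_0$,
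$$2^k(\kappa^r-\kappa^{r+1})\ge\lambda\, 2^ke^{-0.6k}>8P .$$
So the wires $e_r$ with $r\le L/2$ carry the largest values, in order, and these values differ from $b$. Sorting the stored entries recovers the walk up to $e_{\lfloor L/2\rfloor}$ or up to a sink. We remove this part and update the background by Lemma 10.

An epoch has $\mathrm{poly}(k)$ work and $\tilde O(k^6)$ depth. It either removes $\lfloor L/2\rfloor$ wires or finishes a token, so there are $O(M/k^7+R)$ epochs. Initialization takes $M\,\mathrm{poly}(k)$ work and $\tilde O(k^6)$ depth. This proves (a).

For (b), the final set of traversed wires does not depend on the order in which tokens move. It is the least set that contains their sources, the first output of each gate with an input in the set, and the second output of each gate with both inputs in the set.

First move all tokens simultaneously for $\lceil M/k\rceil$ steps, using $\tilde O(M)$ work. Since no wire is used twice, at most $k$ tokens remain unfinished. Remove all wires that the tokens have left, performing the fusions by pointer jumping. Then run the epochs with $R\le k$. ∎

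We begin with three estimates on the path.

**Lemma 7.** *For $0\le s\le2^k$:*

*(a) $\|t(s)-\chi(s)\|_\infty\le2P$, and in particular $\|b\|_\infty\le 2P$;*

*(b) $t(s)\ge b$ and $\sum_{e\notin X}(t_e(s)-b_e)\le5PL$;*

*(c) $b_e\le\theta/2$ for every wire $e$.*

*Proof.* (a) Let $F_0$ be $F$ with $|d_g|$ in place of $\phi_g$. It outputs $\kappa$ times the larger input and $\kappa$ times the smaller input. Earlier arrivals carry larger values, so $\chi=F_0(\chi)+s\mathbf 1_{e_0}$. Since $\|F-F_0\|_\infty\le1$, we get $\|t-\chi\|_\infty\le\kappa\|t-\chi\|_\infty+2$.

(b) Monotonicity gives $\delta:=t(s)-b\ge0$. Let $\omega_e=P$ on sinks and $\omega_e=1$ elsewhere. Each gate multiplies the sum of its inputs by $\kappa$, so summing (2) over all wires gives
$$\sum_e\omega_e\delta_e=Ps=\sum_e\omega_e\chi_e .$$
By (a), $|\delta_e-\chi_e|\le4P$. Also, $\sum_{e\notin X}\omega_e\chi_e\le Ps\kappa^L\le P$. Hence
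$$\sum_{e\notin X}\delta_e\le4P(L+P)+P\le5PL .$$

(c) Evaluate a gate at $b$, and put $a=y_+-x$ and $a'=y_+-x'$. These numbers are positive, $aa'=1$, and $y_-=y_+-a-a'$. Therefore
$$e^{y_+/\sigma}+e^{y_-/\sigma}-e^{x/\sigma}-e^{x'/\sigma}=e^{y_+/\sigma}(1-e^{-a/\sigma})(1-e^{-a'/\sigma})\le\lambda e^{y_+/\sigma}.$$
Let $y_e=(b_e-\xi_e)/\kappa$, and let $Y$ be the average of $\exp(y_e/\sigma)$ over all wires. Sum the inequality over the gates. Sources have $y_e=0$, so Jensen's inequality gives
$$\kappa Y\le e^{\lambda}Y^{\kappa}+1 .$$
If $Y>P\ge e^4$, then $e^\lambda Y^{-\lambda}\le e^{-3\lambda}\le1-2\lambda$. This implies $\lambda Y\le1$, a contradiction. Thus $Y\le P$, so $y_e\le\sigma\Lambda$ and $b_e\le\sigma\Lambda+1\le\theta/2$. ∎

For a vector $\beta$ indexed by gates, let $A_t\beta$ equal $\kappa\beta_g/\phi_g$ on the first output of $g$, its negative on the second output, and $0$ on sources.

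**Lemma 8.** *If $u=J(t)u+A_t\beta+r$, then $\|u\|_t^2\le2\|\beta\|^2+2P\|r\|^2$. If $v=J(t)v+\mathbf 1_{e_0}$, then $\|v\|_t\le1$.*

*Proof.* Let $u_1,u_2$ be the values of $u$ on the inputs of $g$, and put $\rho=d_g(u)/\phi_g$. The squares of the two outputs of $J(t)u+A_t\beta$ sum to
$$\kappa^2\Big(u_1^2+u_2^2-2\rho^2+2\frac{d_g(t)}{\phi_g}\rho\beta_g+\frac{2\beta_g^2}{\phi_g^2}\Big)\le\kappa^2\Big(u_1^2+u_2^2-\rho^2+\tfrac32\beta_g^2\Big).$$
Summing over the gates,
$$\|J(t)u+A_t\beta\|^2\le\kappa^2\big(\|u\|^2-\|u\|_t^2+\tfrac32\|\beta\|^2\big). \tag{3}$$
By convexity, $\|u\|^2\le\|J(t)u+A_t\beta\|^2/\kappa+\|r\|^2/\lambda$. Combining this with (3) proves the first claim.

For the second, $J(t)v$ vanishes at the source $e_0$. So $\|v\|^2=\|J(t)v\|^2+1\le\|v\|^2-\|v\|_t^2+1$. ∎

The next lemma is the source of the speedup. The length of the path depends on the size of the network only through $\Lambda$.

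**Lemma 9.** *For $0\le s\le2^k$, the derivative $v=t'(s)$ satisfies $(s+1)\|v\|_{t(s)}\le30k^5\Lambda$.*

*Proof.* Write $t=t(s)$ and $J=J(t)$. Since $I-J$ is invertible, $v$ exists and satisfies $v=Jv+\mathbf 1_{e_0}$.

Call a gate *hot* if one of its wires has value above $\theta$. By Lemma 7(b) and (c), at most $L+10PL/\theta\le k^{10}$ wires have such a value. So the number $H$ of hot gates is at most $2k^{10}$.

Let $\psi$ be the convex function with
$$\psi(0)=0,\qquad \psi'(x)=\min\{1,\max\{0,(x-\theta)/\sigma\}\},$$
and put $f_e=\psi(t_e)$. Since $\psi$ is 1-Lipschitz and vanishes below $\theta$, we have $\|f\|_t\le\sqrt H$. We show that $f$ nearly satisfies the equation for $\psi(s)v$.

Consider a hot gate with inputs $x,x'$ and midpoint $\bar x=(x+x')/2$. Put
$$x_+=\alpha x+(1-\alpha)x',\qquad x_-=(1-\alpha)x+\alpha x',$$
so that $y_\pm=x_\pm\pm2/\phi_g$. We use three estimates.

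1. For every $y$, convexity gives $0\le\kappa\psi(y)-\psi(\kappa y)\le\lambda(y\psi'(y)-\psi(y))\le\lambda(\theta+\sigma)$. So on the outputs, $f$ differs from $\kappa\psi(y_\pm)$ by at most $1/\sigma+\lambda(\theta+\sigma)$.
2. The points $x_\pm$ and $y_\pm$ lie within $\phi_g/2$ of $\bar x$, and $\psi'$ is $(1/\sigma)$-Lipschitz. So $\psi(y_\pm)$ differs from $\psi(x_\pm)\pm2\psi'(\bar x)/\phi_g$ by at most $1/\sigma$.
3. Since $\alpha(1-\alpha)=1/\phi_g^2$, the value $\psi(x_+)$ differs from $\alpha\psi(x)+(1-\alpha)\psi(x')$ by at most $d_g(t)^2/(2\sigma\phi_g^2)\le1/(2\sigma)$. The same holds for $x_-$ with the weights exchanged.

Together these give
$$f=Jf+A_t\beta+r+\psi(s)\mathbf 1_{e_0},$$
where $\beta_g=2\psi'(\bar x)\in[0,2]$ and $|r_e|\le(\theta+3.5\sigma)/P\le2\theta/P$. The vector $\beta$ is supported on hot gates, and $r$ on their outputs.

Applying Lemma 8 to $u=f-\psi(s)v$ yields
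$$\|u\|_t^2\le8H+16H\theta^2/P\le(17\Lambda)^2H .$$
Thus $\psi(s)\|v\|_t\le18\Lambda\sqrt H$. Finally, $s+1\le\psi(s)+2\theta$ and $\|v\|_t\le1$, so
$$(s+1)\|v\|_t\le18\sqrt2\,k^5\Lambda+2\theta\le30k^5\Lambda.\qquad\blacksquare$$

A local Newton step needs to know where a perturbation of the background can travel. Let $G=(I-J(b))^{-1}$ and $\eta'=\eta/(2Q)$. The matrix $G$ is nonnegative, and its row and column sums are at most $P$.

**Lemma 10.** *One can maintain a background $b$ and, for every wire $e$, a set $\Gamma(e)\ni e$ of size $\mathrm{poly}(k)$ such that $G_{fe}\le\eta'$ for all $f\notin\Gamma(e)$. Initialization takes $M\,\mathrm{poly}(k)$ work, and removing at most $L$ wires of a walk takes $\mathrm{poly}(k)$ work. Both have depth $\tilde O(P)$.*

*Proof.* Work on the grid of multiples of $\gamma=P^{-2}$. Define $\tilde F$ by rounding $y_+$ down, choosing $y_-$ to preserve the sum, multiplying both by $\kappa$, and rounding down again. Then $\|\tilde F-F\|_\infty\le2\gamma$. Raising one input by $\gamma$ changes at most one output, and by at most $\gamma$. So $\tilde F$ is nonexpansive in $\ell_1$ at each gate.

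Let $b^0=0$ and $b^{n+1}=\tilde F(b^n)$. Store all iterates up to $n_0=\lceil2P\log P\rceil$, and put $b=b^{n_0}$. The fixed point $b^*$ of $F$ satisfies
$$\|b^*\|_\infty\le P,\qquad \|b^n-b^*\|_\infty\le\kappa^nP+2\gamma P .$$
Hence $\|b^n\|_\infty\le3P$ and $\|b-F(b)\|_\infty\le6/P\le1/\sigma$.

A removal deletes or creates $O(L)$ wires, where we count the token's new source as created. On the other wires, the $\ell_1$ distance between the old and new iterates grows by $O(PL)$ per iteration. So only $O(n_0PL/\gamma)$ entries of each iterate change. We update the iterates in order, recomputing only the created wires and the outputs of gates with a changed or created input.

Next, let $n_1=\lceil P\log(2P/\eta')\rceil$ and $\gamma'=\eta'/(2n_1^2)$. Start from $\pi^0=\mathbf 1_e$, and let $\pi^{n+1}$ be $J(b)\pi^n$ rounded down to multiples of $\gamma'$. Let $\Gamma(e)$ be the union of the supports of $\pi^0,\dots,\pi^{n_1}$. Entrywise,
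$$J(b)^n\mathbf 1_e-n\gamma'\le\pi^n\le J(b)^n\mathbf 1_e .$$
For $f\notin\Gamma(e)$, this gives $G_{fe}\le n_1^2\gamma'+P\kappa^{n_1}\le\eta'$.

For $f\in\Gamma(e)$, it gives $G_{fe}\ge\gamma'$. By the column sums of $G$, each set has at most $P/\gamma'$ elements. By the row sums, each wire belongs to at most $P/\gamma'$ sets, and we store a list of these sets with the wire.

The computation of $\Gamma(e)$ reads only the gates entered by wires of $\Gamma(e)$. We therefore recompute it only if $e$ is new, or if $\Gamma(e)$ contains a deleted wire or an input of a gate whose wires or background values changed. There are $\mathrm{poly}(k)$ such sets, and we recompute them in parallel. Each rounding above involves at most one square root and can be done exactly by integer comparisons. ∎

**Lemma 11.** *Suppose that $t$ is good for $s$, that $s\le s'\le\min\{2s+1,2^k\}$, and that $\operatorname{dist}(t(s),t(s'))\le1/60$. Then a vector good for $s'$ can be computed with $\mathrm{poly}(k)$ work and $\tilde O(1)$ depth.*

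*Proof.* Write $J=J(t)$ and $\hat t=t(s')$. Define the exact Newton iterate by
$$t^+=F(t)+J(t^+-t)+\xi+s'\mathbf 1_{e_0}.$$

*Accuracy.* Put $\epsilon=1/30$, so that $\operatorname{dist}(t,\hat t)\le\epsilon$. Substituting $d_g=2\sinh z_g$ and $\phi_g=2\cosh z_g$ gives the identity
$$F(\hat t)=F(t)+J(\hat t-t)+A_t\beta,\qquad \beta_g=2\big(\cosh(z_g(\hat t)-z_g(t))-1\big).$$
Here $\|\beta\|\le\|\beta\|_1\le2\epsilon^2$, and $\hat t-t^+=J(\hat t-t^+)+A_t\beta$. Lemma 8 and contraction in $\ell_1$ give
$$\|\hat t-t^+\|_t\le3\epsilon^2,\qquad \|\hat t-t^+\|_1\le P .$$
Along the segment from $\hat t$ to $t^+$, each $\phi_g$ is at least $e^{-\epsilon}-3\epsilon^2\ge1/2$ times its value at $t$. Hence $\operatorname{dist}(t^+,\hat t)\le6\epsilon^2=1/150$.

*Locality.* Let $S=\{e:t_e\ne b_e\}$. Let $S^+$ consist of $e_0$ and the outputs of all gates with an input in $S$. The vector $u=t^+-b$ satisfies $u=Ju+r$, where
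$$r=F(t)-F(b)-J(t-b)+s'\mathbf 1_{e_0}$$
is supported on $S^+$.

For $e\in X\setminus S$, goodness and Lemma 7(a) give $\chi_e(s)\le6P$. Then $\chi_e(s')\le12P+1$, so $\hat t_e-b_e\le17P$. With Lemma 7(b), we obtain
$$\sum_{e\notin X}|u_e|\le Q,\qquad \sum_{e\notin S}|u_e|\le5PL+17PL+P\le Q. \tag{4}$$

Let $u'$ be $|u|$ restricted to the complement of $S^+$, and let $u''$ be $|u|$ restricted to $S^+\setminus S$. A wire outside $S^+$ is either a source, where $u$ vanishes, or an output of a gate with both inputs outside $S$. At such a gate, $J$ agrees with $J(b)$. Thus $u'\le J(b)(u'+u'')$ entrywise, which implies $u'+u''\le Gu''$.

Put $B=\bigcup_{e\in S^+}\Gamma(e)$, a set of size $\mathrm{poly}(k)$. By (4) and Lemma 10, we have $|u_f|\le\eta'Q=\eta/2$ for every $f\notin B$.

*Computation.* Let $\tilde u$ vanish outside $B$ and satisfy $\tilde u=J\tilde u+r$ on $B$. On $B$ we have $u-\tilde u=J(u-\tilde u)$, so contraction gives $\|u-\tilde u\|_\infty\le\eta/2$.

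Compute $\tilde u$ to accuracy $\eta/2$ in every coordinate by summing the Neumann series with repeated squaring. All values are $2^{O(k)}$, so $\mathrm{poly}(k)$ terms and bits suffice. This takes $\mathrm{poly}(k)$ work and polylogarithmic depth.

Set to zero every computed entry of absolute value below $2\eta$, and call the result $\hat u$. An entry is kept only if $|u_e|\ge\eta$, and it is dropped only if $|u_e|\le3\eta$. Therefore $|\hat u_e-u_e|\le\min\{3\eta,|u_e|\}$. By (4), $\hat u$ has at most $L+Q/\eta$ nonzero entries, and
$$\|\hat u-u\|^2\le9\eta^2L+3\eta Q\le10^{-4}.$$
It follows that $\operatorname{dist}(b+\hat u,\hat t)\le1/150+1/100=1/60$ and $\|b+\hat u-\hat t\|_\infty\le P+3\eta\le2P$. So $b+\hat u$ is good for $s'$. ∎

### 5.3 Proof of Corollary 1

*Proof.* After obtaining indices, the players rotate through the arms without collisions until each has $\lceil8\log(2NKT)/\Delta_*^2\rceil$ samples of every arm. With probability at least $1-1/T$, all estimates have error below $\Delta_*/2$. Each player's empirical ranking then places exactly the right arms above $m_i^*$. By Lemma 13, the empirical market has the same player-optimal stable matching $m^*$.

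The players run Algorithm 1 on their empirical rankings $O(\log T)$ times independently. Each then commits to its most frequent output. With probability at least $1-1/T$, a majority of the runs succeed. The two failure events contribute at most two rounds in expectation. Finally, a round in which the matching differs from $m^*$ adds at most 1 to a player's regret. ∎

## 6 Conclusion

Players who see only their own acceptances can reach the exact player-optimal stable matching in $O(K^{2-c})$ rounds, whatever the priorities are. For balanced markets, the quadratic settling time of GS is therefore not inherent in the proposal model. The proof also gives a sublinear-depth parallel algorithm for stable matching with work arbitrarily close to linear.

For $K=N$, the optimal number of rounds lies between $\Omega(N/\log N)$ and $O(N^{2-c})$, and determining it remains open. Other open questions are whether the protocol can be made deterministic and whether Corollary 1 holds without a known gap.

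## A Technical Lemmas

**Lemma 12** [Alt et al., 1987]. *One step of a PRAM with $\nu$ processors and $\mathrm{poly}(\nu)$ shared memory cells can be simulated deterministically by $O(\log^2\nu)$ steps of a bounded-degree network of $\nu$ processors.*

The simulation uses tables that depend only on these sizes, and we make them part of the protocol. Our machines use $\mathrm{poly}(K)=\mathrm{poly}(\nu)$ cells.

The last lemma is the stable improvement cycle argument of Erdil and Ergin [2008].

**Lemma 13.** *Suppose the players' rankings are changed so that, for every $i$, the set of arms ranked above $m_i^*$ stays the same. Then $m^*$ remains the player-optimal stable matching.*

*Proof.* The matching $m^*$ remains stable. Let $m'$ be the new player-optimal stable matching, and suppose that $I=\{i:m'_i\ne m_i^*\}$ is nonempty. Each $i\in I$ prefers $m'_i$ to $m_i^*$. By stability, $m^*$ assigns that arm to some player, who must also lie in $I$. So $m'$ permutes the set $W=\{m_i^*:i\in I\}$.

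For $a\in W$, let $n(a)$ be the best-ranked player at $a$ among those who prefer $a$ to their arm in $m^*$. Then $n(a)\in I$, since otherwise $n(a)$ and $a$ would block $m'$. The map $a\mapsto m^*_{n(a)}$ on $W$ therefore has a cycle.

Give each arm $a$ of this cycle to $n(a)$. Under the original preferences, some players gain and none loses. By the choice of $n(a)$, no blocking pair appears. This contradicts the optimality of $m^*$. ∎
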